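# How Much Correlation Does Ex-Ante Fairness Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study ex-ante fairness for $n$ agents with monotone submodular valuations whose expected values are aggregated by a monotone concave function. Under a cardinality constraint $k$, Becker, Kodric, and Vinci obtain a $(1-1/e-\varepsilon)$-fraction of the optimum with a lottery made of $k$ independent draws. We ask how far this can be improved if computation is free and the draws may depend on a shared random signal with $s\le n$ values. We determine the worst-case ratio up to $o(1)$, except in the window $s=\Theta(\log n)$. It is $1-1/e$ for $s=o(\log n)$ and $e/(e+1-s/n)$ for $s=\omega(\log n)$. In particular, it stays at $e/(e+1)\approx0.731$ for all superlogarithmic and sublinear $s$. For Nash social welfare and no signal, we show that the worst-case ratio is an explicit constant $\nu\approx0.677$, strictly above $1-1/e$. Item assignment needs far less correlation. There, $O(\varepsilon^{-4}\log n)$ signal values preserve a $(1-\varepsilon)$-fraction of every agent's value.

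## 1 Introduction

An authority that picks a single outcome for many agents can often treat them fairly only by using a lottery. As an example, consider an awareness campaign in which each of $k$ field offices recruits one person in a social network. If the offices randomize independently, they need no communication, but they may duplicate each other's work. If they first receive a common random signal, they can coordinate on one of several plans. We ask how many plans are needed for the campaign to be nearly as fair as under the best lottery.

**Lotteries of Bounded Rank.** We work in the framework of Becker, Kodric, and Vinci (2026). There are a finite universe $U$, a family $\mathcal S$ of feasible subsets, and $n\ge2$ monotone submodular functions $f_i:2^U\to\mathbb R_{\ge0}$. A *lottery* $\pi$ is a distribution over $\mathcal S$, and we write $f(\pi):=\mathbb E_{S\sim\pi}[f(S)]$. The aggregation function $g:\mathbb R^n_{\ge0}\to\mathbb R_{\ge0}$ is non-decreasing and concave with $g(\mathbf 0)=0$. The benchmark is

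$$\mathrm{opt}:=\sup_\pi\, g(f_1(\pi),\dots,f_n(\pi)).$$

We consider two of their settings and keep their numbering. In both, a solution is obtained by filling *slots*.

- In **Setting 1**, the feasible sets are those of size at most $k$. There are $k$ slots, each holding an element of $U$. Repetitions are allowed.
- In **Setting 3**, the feasible sets are assignments of items to agents, and $f_i$ depends only on the bundle of agent $i$. The slot of item $j$ holds a pair $(i,j)$ naming its recipient.

A lottery is *independent* if it fills the slots independently, with possibly different distributions. It has *rank* at most $s$ if it is a convex combination of at most $s$ independent lotteries, called its *components*. These are the lotteries that can be implemented with a shared signal of $s$ values. We let $\mathrm{opt}_s$ be the supremum above restricted to rank at most $s$.

The probabilistic greedy algorithms of Becker, Kodric, and Vinci for both settings return lotteries of rank one. An explicit distribution over $s$ sets has rank at most $s$, so bounds on the rank apply to both kinds of output.

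**Remark 1.1.** *We compare $\mathrm{opt}_s$ with $\mathrm{opt}$ and put no limit on computation. Our impossibility results therefore need no complexity assumption. Our positive results transform a given lottery, so they do not conflict with the hardness of finding a good one.*

## 2 Settings, Contribution and Techniques

Let $\rho(n,s)$ be the infimum of $\mathrm{opt}_s/\mathrm{opt}$ over all instances of Setting 1 with $n$ agents and $\mathrm{opt}>0$. Here $U$, $k$ and $g$ are arbitrary. Let $\rho_p(n,s)$ be the same infimum when $g$ is the $p$-mean $(\frac1n\sum_ix_i^p)^{1/p}$. The case $p=0$ is the geometric mean, that is, Nash social welfare. Table 1 lists our main results.

| Setting | Aggregation | Rank $s$ | Worst-case ratio |
|---|---|---|---|
| 1 | arbitrary, or minimum | $o(\log n)$ | $1-1/e+o(1)$ |
| 1 | arbitrary, or minimum | $\omega(\log n)$, at most $n$ | $\frac{e}{e+1-s/n}\pm o(1)$ |
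| 1 | Nash | $1$ | $\nu+o(1)$, with $\nu\approx0.677$ |
| 1 | $p$-mean, fixed real $p<1$ | $\omega(1)$ and $o(n)$ | $\frac e{e+1}\pm o(1)$ |
| 3 | arbitrary | $O(\varepsilon^{-4}\log n)$ | at least $1-\varepsilon$ |
| 3 | Nash | $O(\varepsilon^{-4}\log\frac1\varepsilon)$ | at least $1-\varepsilon$ |

*Table 1: Results for monotone submodular valuations. In the first four rows, $n\to\infty$.*

**Setting 1.** Becker, Kodric, and Vinci show that, under mild assumptions on the input, an independent lottery of value $(1-1/e-\varepsilon)\cdot\mathrm{opt}$ can be found in polynomial time. Their matching hardness result is computational, and it leaves open whether better independent lotteries exist.

The factor $1-1/e$ is also the correlation gap of monotone submodular functions (Vondrák 2007; Agrawal et al. 2010). The tightness of that gap does not answer our question, because it fixes the marginals and we may choose them freely. For a single function, for example, a deterministic solution is optimal.

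The closest earlier comparison is due to Becker et al. (2022). For maximin influence maximization with one independent coin per node, they place the worst-case ratio between $1-1/e$ and $4/5$. Basilico et al. (2017) study a similar ratio for general team games, called the price of uncorrelation. Both works compare full correlation with none. In Section 3 we determine the trade-off between these extremes, outside the window $s=\Theta(\log n)$.

The constant $e/(e+1)$ comes from a conflict between two kinds of agents. A *generalist* is satisfied by any one plan, but loses a $1/e$-fraction when the slots follow many unrelated plans. A *specialist* cares about a single plan. A component can concentrate on only one plan, so most specialists must be served at the generalist's expense. The generalist's valuation is modeled on functions used by Mirrokni, Schapira, and Vondrák (2008).

For the matching guarantee we sample from the given lottery, as in the sparse strategies of Althöfer (1994) and Lipton and Young (1994). Sampling can miss rare outcomes of high value. We show that one additional independent component makes up for these outcomes.

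**Nash Social Welfare and $p$-Means.** In Section 4 we show that, for Nash social welfare, some independent lottery always beats $1-1/e$ by a constant. It suffices to keep the marginals of an optimal lottery or to shift them towards one set in its support. A matching example shows that no other choice gives a better worst-case ratio. We also show that the plateau at $e/(e+1)$ appears for every $p$-mean with $p<1$, although rank one is optimal for $p=1$.

**Setting 3.** In Section 5 we show that the plateau disappears for item assignment. Each item has one owner, so we can randomize the items of unusually valuable bundles separately and leave the other bundles almost intact. Separating typical from unusually large values resembles the core–tail decomposition of Li and Yao (2013).

**Some Preliminaries.** We allow empty slots when convenient. Filling them with fixed default entries preserves the rank and hurts no agent. By concavity, $g(\alpha\mathbf x)\ge\alpha g(\mathbf x)$ for $\alpha\in[0,1]$. Hence a ratio guaranteed to every agent is also guaranteed for $g$.

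The next two statements are standard (see Feige, Mirrokni, and Vondrák 2011; Vondrák 2007). We prove them in the form we need. In both, $f$ is non-negative, monotone and submodular.

**Claim 2.1.** *Let $B'$ be a random subset of $B$ containing each element with probability $w$, not necessarily independently. Then $\mathbb E[f(B')]\ge(1-w)f(\emptyset)+wf(B)$.*

*Proof.* Order $B$, and let $\Delta_j$ be the marginal value of $j$ with respect to its predecessors in $B$. Submodularity gives $f(B')\ge f(\emptyset)+\sum_{j\in B'}\Delta_j$. Now take expectations. □

For each feasible set, fix a placement of its elements in distinct slots. Given feasible sets $S_1,\dots,S_m$ and weights $w_r\ge0$ summing to one, their *blend* is the following independent lottery. Each slot picks its own index $r$ with probability $w_r$ and copies the corresponding slot of $S_r$.

**Lemma 2.2.** *Let $S_1,\dots,S_m$ be sets, not necessarily distinct, and let $w_1,\dots,w_m\in[0,1]$.*

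1. *Keep each element of each $S_r$ independently with probability $w_r$, and let $Z$ be the union of the kept elements. Then*
$$\mathbb E[f(Z)]\ge\sum_r f(S_r)\,w_r\prod_{\ell<r}(1-w_\ell).$$
2. *If the sets are feasible and $\sum_rw_r=1$, then their blend $\sigma$ satisfies*
$$f(\sigma)\ge\int_0^\infty\Big(1-\prod_{r:f(S_r)>t}(1-w_r)\Big)\,dt.$$

*Proof.* Let $Z_r$ consist of the elements kept from $S_r,\dots,S_m$. Claim 2.1 applied to $f(Z_{r+1}\cup\cdot)$, together with monotonicity, gives
$$\mathbb E[f(Z_r)]\ge(1-w_r)\,\mathbb E[f(Z_{r+1})]+w_rf(S_r).$$
Part 1 follows by induction.

For part 2, view $Z$ as generated slot by slot: a slot contributes its entry from each $S_r$ independently with probability $w_r$. We replace this rule by the rule of the blend, one slot at a time. Condition on the set $A$ contributed by the other slots, and let $\Delta_r$ be the marginal value of the $r$-th entry with respect to $A$. The expected value is at most $f(A)+\sum_rw_r\Delta_r$ before the replacement, and equal to this quantity afterwards. Thus $f(\sigma)\ge\mathbb E[f(Z)]$. When the sets are ordered by decreasing value, the sum in part 1 equals the integral. □

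For a lottery $\pi$, let $\pi^\perp$ be the blend of its support with the probabilities of $\pi$ as weights. With $q(t):=\Pr_{S\sim\pi}[f(S)>t]$, we have

$$f(\pi)=\int_0^\infty q(t)\,dt,\qquad f(\pi^\perp)\ge\int_0^\infty\big(1-e^{-q(t)}\big)\,dt\ge\Big(1-\frac1e\Big)f(\pi).\tag{1}$$

## 3 Bounded Rank for Setting 1

In this section the feasible sets are those of size at most $k$, and $g$ is arbitrary. We prove the following theorem, in which all hidden constants are absolute.

**Theorem 3.1.** *For all $n\ge2$ and $1\le s\le n$,*

$$1-\frac1e\ \le\ \rho(n,s)\ \le\ 1-\frac1e+O\big(n^{-1/s}\big),\tag{2}$$

$$\frac{e}{e+1-s/n}-O\Big(\Big(\frac{\log n}{s}\Big)^{1/3}\Big)\ \le\ \rho(n,s)\ \le\ \frac{e}{e+1-s/n}+O\Big(\frac1n\Big).\tag{3}$$

*The upper bounds hold already for $g=\min$ and weighted coverage functions on at most $n^4$ elements. The lower bounds hold for all agents simultaneously, relative to any given lottery.*

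The bounds in (2) meet for $s=o(\log n)$, and those in (3) meet for $s=\omega(\log n)$.

### 3.1 Hard Instances

Fix an integer $R\ge1$ and let $k:=R^3$. The universe consists of disjoint blocks $B_1,\dots,B_R$ of size $k$. Put $y_r(S):=|S\cap B_r|/k$. For $r\in[R]$ and $T\subseteq[R]$, define the specialist and generalist valuations

$$a_r(S):=R\,y_r(S),\qquad c_T(S):=1-\prod_{r\in T}\big(1-y_r(S)\big).$$

Both are weighted coverage functions. Indeed, $a_r$ is additive, and $c_T(S)$ is the fraction of tuples in $\prod_{r\in T}B_r$ that have an entry in $S$. A uniformly random block has expected value $1$ under $a_r$ and $|T|/R$ under $c_T$.

Consider an independent lottery $\sigma$ without empty slots. Let $N_r$ count the slots holding an element of $B_r$, and let $w_r:=\mathbb E[N_r]/k$, so that $\sum_rw_r=1$. We call $\mathbf w$ the *profile* of $\sigma$. We fix an index maximizing $w_r$ and call it the *leader* of $\sigma$.

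Independence gives $\mathrm{Var}(N_r/k)\le w_r/k$, and hence
$$\sum_r\mathbb E\,|N_r/k-w_r|\le\sum_r\sqrt{w_r/k}\le\sqrt{R/k}=1/R.$$
We have $y_r(S)\le N_r/k$. Moreover, the map $\mathbf y\mapsto1-\prod_{r\in T}(1-y_r)$ is monotone and $1$-Lipschitz in the $1$-norm on $[0,1]^R$. Therefore

$$a_r(\sigma)\le Rw_r,\qquad c_T(\sigma)\le1-\prod_{r\in T}(1-w_r)+\frac1R.\tag{4}$$

**Lemma 3.2.** *For every lottery $\sigma$ of rank at most $s$, there are $H\subseteq[R]$ with $|H|\le s$ and $d\in[0,1]$ such that:*

1. *$c_T(\sigma)\le1-1/e+1/R$ for every $T$ disjoint from $H$;*
2. *$\sum_{r\notin H}a_r(\sigma)\le Rd$ and $c_{[R]}(\sigma)\le1-d/e+1/R$.*

*Proof.* We may assume that no slot is empty. Let $H$ be the set of leaders of the components. For a component with profile $\mathbf w$ and leader $\ell$, we claim that
$$\prod_{r\ne\ell}(1-w_r)\ge1/e.$$
This is clear if $w_\ell=1$. Otherwise, sum the inequalities
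$$\ln(1-w_r)\ge-\frac{w_r}{1-w_r}\ge-\frac{w_r}{1-w_\ell}$$
over $r\neq\ell$. Part 1 now follows from (4).

The claim also gives
$$\prod_r(1-w_r)\ge\frac{1-w_\ell}{e}\ge\frac1e\sum_{r\notin H}w_r.$$
Let $d$ be the average of $\sum_{r\notin H}w_r$ over the components, weighted by their probabilities. Averaging (4) proves part 2. □

### 3.2 Approximation Guarantee

By (1), the lottery $\pi^\perp$ loses little at thresholds $t$ where $q(t)$ is small. An empirical distribution loses little where $q(t)$ is large. The next lemma combines the two.

**Lemma 3.3.** *Let $\hat\pi$ be the empirical distribution of $b$ independent samples from a lottery $\pi$, and let $\delta\in(0,1]$. For each agent $i$, with probability at least $1-2e^{-2b\delta^2}$,*
$$f_i(\pi^\perp)+\frac1e f_i(\hat\pi)\ge\Big(1-\frac\delta2\Big)f_i(\pi).$$

*Proof.* Let $q(t)$ and $\hat q(t)$ be the probabilities that $f_i(S)>t$ under $\pi$ and $\hat\pi$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) states that $\sup_t|\hat q(t)-q(t)|\le\delta$ with probability at least $1-2e^{-2b\delta^2}$. By (1), it then suffices to show that
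$$D(q):=1-e^{-q}+\frac{\max\{q-\delta,0\}}e-\Big(1-\frac\delta2\Big)q\ \ge\ 0\qquad\text{for }q\in[0,1].$$
On $[0,\delta]$ this follows from $1-e^{-q}\ge q-q^2/2$. On $[\delta,1]$ the function $D$ is concave, with $D(\delta)\ge0$ and $D(1)=\delta(1/2-1/e)>0$. □

*Proof of Theorem 3.1.* The lower bound in (2) follows from (1).

*Upper bound in (2).* We may assume $n^{1/s}\ge2e$, since otherwise the bound is trivial. Let $R:=\lfloor sn^{1/s}/e\rfloor$. Then $R\ge2s$ and $\binom Rs\le(eR/s)^s\le n$. Create an agent $c_T$ for every $T$ of size $R-s$, duplicate agents until there are $n$, and let $g=\min$.

A random block shows that $\mathrm{opt}\ge1-s/R$. Every set $H$ of size at most $s$ is avoided by some $T$, so Lemma 3.2 gives $\mathrm{opt}_s\le1-1/e+1/R$. The bound follows because $s/R=O(n^{-1/s})$.

*Upper bound in (3).* The case $s=n$ is trivial, so let $s\le R:=n-1$. Take the agents $a_1,\dots,a_R,c_{[R]}$ and $g=\min$. Then $\mathrm{opt}\ge1$.

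Suppose that a lottery of rank at most $s$ gives every agent at least $v$. Lemma 3.2 yields $d\ge v(1-s/R)$ and $v\le1-d/e+1/R$. Hence
$$v\le\frac{e\,(1+1/R)}{e+1-s/R}=\frac e{e+1-s/n}+O\Big(\frac1n\Big).$$

*Lower bound in (3).* We may assume $s\ge C\ln n$ for a large constant $C$, since otherwise the bound is trivial. Fix a lottery $\pi$.

The attainable vectors of expected values form a polytope in $\mathbb R^n$. Moving from the vector of $\pi$ in the direction $(1,\dots,1)$ as far as possible, we reach a face of dimension at most $n-1$. By Carathéodory's theorem, we may therefore assume that $\pi$ is supported on at most $n$ sets. Set
$$b:=\big\lceil s^{2/3}(\ln n)^{1/3}\big\rceil,\qquad h:=s-b-1,\qquad\delta:=\sqrt{\ln(4n)/(2b)}.$$
For large $C$ we have $h\ge0$ and $\delta\le1$.

Write $\pi=(1-\mu)\pi_1+\mu\pi_2$, where $\pi_1$ is supported on the $h$ most likely sets and $\pi_2$ on the others. Then $\mu\le1-h/n$. If $\mu=0$, the lottery $\pi$ itself has rank at most $s$. Otherwise, by a union bound, some choice of $b$ samples from $\pi_2$ satisfies the conclusion of Lemma 3.3 for all agents. Define
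$$\sigma:=\frac{(1-\mu)\,\pi_1+\mu\,\pi_2^\perp+(\mu/e)\,\hat\pi_2}{1+\mu/e}.$$
This lottery has rank at most $h+1+b=s$, and every agent $i$ obtains
$$f_i(\sigma)\ge\frac{1-\delta/2}{1+\mu/e}\,f_i(\pi)\ge\Big(1-\frac\delta2\Big)\frac{e}{e+1-h/n}\,f_i(\pi).$$
Both $\delta$ and $(s-h)/n\le(b+1)/s$ are $O((\log n/s)^{1/3})$, which completes the proof. □

## 4 Nash Social Welfare and $p$-Means for Setting 1

The example behind (2) only needs one agent to be badly off. A $p$-mean can offset such a loss by gains for other agents, and this changes the answer. Define

$$\kappa:=\sup_{0<d<1}\frac{\ln(1-de^{-d})-\ln(1-1/e)}{\ln(1/d)},\qquad\nu:=\Big(1-\frac1e\Big)^{1/(1+\kappa)}.\tag{5}$$

Numerically, $\kappa\approx0.1748$ and $\nu\approx0.6768$.

**Theorem 4.1.** *For Nash social welfare, $\rho_0(n,1)\ge\nu$ for every $n$, and $\rho_0(n,1)\to\nu$ as $n\to\infty$.*

**Theorem 4.2.** *Fix a real $p<1$. If $s=s(n)\to\infty$ and $s=o(n)$, then $\rho_p(n,s)\to e/(e+1)$.*

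### 4.1 Independent Lotteries

The guarantee in Theorem 4.1 reduces to an inequality in one variable.

**Lemma 4.3.** *There are $d,\lambda\in(0,1)$ such that, for all $q\in(0,1]$,*
$$W(q):=(1-\lambda)\ln\frac{1-e^{-q}}q+\lambda q\ln\frac{1-de^{-dq}}q+\lambda(1-q)\ln\frac{1-e^{-dq}}q\ \ge\ \ln\nu.$$

*Proof.* We first choose the parameters. View the numerator in (5) as a function of $y=\ln(1/d)$. It vanishes at $y=0$ and has derivative $d(1-d)/(e^d-d)$, which decreases in $d$ on $[1/2,1]$. The numerator is thus convex for $y\in[0,\ln2]$, and the quotient in (5) is non-decreasing in $y$ on this range. The quotient tends to $0$ as $d\to0$. Hence the supremum is attained at some $d\le1/2$, which we fix. Evaluating the quotient at $1/4$ shows that $\kappa>1/6$.

Let $A:=-\ln(1-1/e)$ and
$$\lambda:=\frac{A}{(1+\kappa)\ln(1/d)}.$$
Since $A<\ln2$, we have $\lambda<1$. Since $\kappa\ln(1/d)=A+\ln(1-de^{-d})\le A$, we have $\lambda\ge\kappa/(1+\kappa)>1/7$. These choices give

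$$\lambda\ln d=\ln\nu=-(1-\lambda)A+\lambda\ln(1-de^{-d}).\tag{6}$$

Next, let $\varphi(x):=\ln((1-e^{-x})/x)$, with $\varphi(0):=0$. The product formula for $\sinh$ gives
$$\varphi(x)=-\frac x2+\sum_{m\ge1}\ln\Big(1+\frac{x^2}{4\pi^2m^2}\Big).$$
Thus $\varphi(x)\ge-x/2$ and $\varphi''(x)\le\sum_m1/(2\pi^2m^2)=1/12$. We bound the three logarithms in $W$ as follows:

$$\ln\frac{1-e^{-q}}q\ge-qA-\frac{q(1-q)}{24},$$

$$\ln\frac{1-de^{-dq}}q\ge\ln(1-de^{-d})+\frac{1-q}2,$$

$$\ln\frac{1-e^{-dq}}q=\ln d+\varphi(dq)\ge\ln d-\frac q4.$$

The first bound holds because $\varphi(q)-q^2/24$ is concave. The second uses $-\ln q\ge1-q$ and the fact that $q\mapsto\ln(1-de^{-dq})$ has derivative at most $d^2/(1-d)\le1/2$. The third uses $d\le1/2$. Substituting these bounds and applying (6), we obtain
$$W(q)\ge\ln\nu+q(1-q)\Big(\frac\lambda4-\frac{1-\lambda}{24}\Big)\ge\ln\nu,$$
where the last step uses $\lambda\ge1/7$. □

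*Proof of Theorem 4.1. Lower bound.* Fix a lottery $\pi$ with positive Nash social welfare, and take $d,\lambda$ from Lemma 4.3. For $S$ in the support of $\pi$, let $\sigma_S$ be the blend that puts weight $d\,\pi(S')$ on each set $S'$ and weight $1-d$ on an extra copy of $S$. We show that one of the independent lotteries $\pi^\perp$ and $\sigma_S$ achieves the ratio $\nu$.

Fix an agent $i$, and let $q(t):=\Pr_{S\sim\pi}[f_i(S)>t]$. Lemma 2.2 gives $f_i(\sigma_S)\ge\int_0^\infty\psi_S(t)\,dt$, where
$$\psi_S(t):=\begin{cases}1-de^{-dq(t)}&\text{if }f_i(S)>t,\\ 1-e^{-dq(t)}&\text{otherwise.}\end{cases}$$
The function $q(t)/f_i(\pi)$ is a probability density on $\{t\ge0:q(t)>0\}$. Integrating over this set, Jensen's inequality yields
$$\ln\frac{f_i(\sigma_S)}{f_i(\pi)}\ge\int\frac{q(t)}{f_i(\pi)}\,\ln\frac{\psi_S(t)}{q(t)}\,dt.$$
By (1), the same inequality holds for $\pi^\perp$ with $1-e^{-q(t)}$ in place of $\psi_S(t)$. When $S\sim\pi$, the first case in the definition of $\psi_S(t)$ has probability $q(t)$. Therefore
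$$(1-\lambda)\ln\frac{f_i(\pi^\perp)}{f_i(\pi)}+\lambda\,\mathbb E_{S\sim\pi}\Big[\ln\frac{f_i(\sigma_S)}{f_i(\pi)}\Big]\ge\int\frac{q(t)}{f_i(\pi)}\,W(q(t))\,dt\ge\ln\nu.$$
Averaging over $i$ shows that some candidate $\sigma$ satisfies $\frac1n\sum_i\ln(f_i(\sigma)/f_i(\pi))\ge\ln\nu$.

*Upper bound.* Use the construction of Section 3.1 with $R:=\lfloor\kappa n/(1+\kappa)\rfloor$. The agents are $a_1,\dots,a_R$ and $n-R$ copies of $c_{[R]}$, so $\mathrm{opt}\ge1$.

Consider an independent lottery $\sigma$ with profile $\mathbf w$. Call $r$ *heavy* if $w_r>R^{-1/2}$ and *light* otherwise. Let $h\le\sqrt R$ be the number of heavy indices, and let $x$ be the total weight of the light ones. Then
$$\prod_{r\text{ heavy}}(1-w_r)\ge x,\qquad\prod_{r\text{ light}}(1-w_r)\ge\exp\Big(-\frac{x}{1-R^{-1/2}}\Big).$$
By (4), we get $c_{[R]}(\sigma)\le1-xe^{-x}+o(1)$. By (4) and the AM–GM inequality, the geometric mean of the specialists' values is at most
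$$R^{h/R}\Big(\frac{Rx}{R-h}\Big)^{1-h/R}\le x+o(1).$$
Both error terms are uniform in $\sigma$. The Nash social welfare of $\sigma$ is thus at most
$$\big(x^\kappa(1-xe^{-x})\big)^{1/(1+\kappa)}+o(1).$$
By (5), $x^\kappa(1-xe^{-x})\le1-1/e$ on $[0,1]$, so this is at most $\nu+o(1)$. □

### 4.2 Sublinear Rank

*Proof of Theorem 4.2.* Let $\theta:=e/(e+1)$.

*Lower bound.* Fix a lottery $\pi$ of positive welfare. We ignore agents with $f_i(\pi)=0$, who can occur only if $p>0$. Draw $b:=s-1$ samples and let $\sigma:=\theta\pi^\perp+(1-\theta)\hat\pi$, which has rank at most $s$. Put
$$Z_i:=\min\{f_i(\sigma)/f_i(\pi),\ \theta\}.$$
By (1), $Z_i$ always lies in $[(1-1/e)\theta,\theta]$. By Lemma 3.3 with $\delta=b^{-1/3}$, it tends to $\theta$ in probability, uniformly over agents and instances. For $p\ne0$, it follows that
$$\mathbb E\Big[\sum_i(Z_if_i(\pi))^p\Big]=(\theta^p\pm o(1))\sum_if_i(\pi)^p.$$
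Choose samples for which the sum is at least its expectation if $p>0$, and at most its expectation if $p<0$. The resulting lottery has ratio at least $\theta-o(1)$. For $p=0$, apply the same argument to $\sum_i\ln Z_i$.

*Upper bound.* Let $R:=\lfloor n/(e+1)\rfloor$. Take the agents $a_1,\dots,a_R$ and $n-R$ copies of $c_{[R]}$. Then $\mathrm{opt}\ge1$ for every $p$. Since $p$-means are non-decreasing in $p$, it suffices to bound $\mathrm{opt}_s$ for $p\in(0,1)$.

Given a lottery of rank at most $s$, take $H$ and $d$ from Lemma 3.2. The agents other than the specialists indexed by $H$ have total value at most
$$Rd+(n-R)\Big(1-\frac de+\frac1R\Big)\le(n-R)\Big(1+\frac1R\Big)=(\theta+o(1))\,n,$$
where we used $R\le(n-R)/e$. By concavity, the $p$-th powers of their values sum to at most $n(\theta+o(1))^p$.

The at most $s$ remaining specialists have total value at most $R$. Their $p$-th powers therefore sum to at most $s^{1-p}R^p=o(n)$. Hence $\mathrm{opt}_s\le\theta+o(1)$. □

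## 5 Logarithmic Rank for Setting 3

We now turn to item assignment. We write an assignment as a tuple $\mathbf S=(S_1,\dots,S_n)$ of disjoint bundles, which gives agent $i$ the value $f_i(S_i)$.

**Theorem 5.1.** *Let $\varepsilon\in(0,1/5)$, and let $\pi$ be a lottery over assignments to $n$ agents with monotone submodular valuations.*

1. *Some lottery $\sigma$ of rank at most $\lceil4\varepsilon^{-4}\ln(2n)\rceil$ satisfies $f_i(\sigma)\ge(1-3\varepsilon)f_i(\pi)$ for all $i$.*
2. *Some lottery of rank at most $\lceil8\varepsilon^{-4}\ln(1/\varepsilon)\rceil+1$ achieves at least a $(1-5\varepsilon)$-fraction of the Nash social welfare of $\pi$.*

**The Components.** Scale the valuations so that $f_i(\pi)\in\{0,1\}$ for all $i$. Agents with $f_i(\pi)=0$ need no guarantee. Call a bundle $B$ of agent $i$ *large* if $f_i(B)>\varepsilon^{-2}$. Define
$$y_{ij}:=\Pr_{\mathbf S\sim\pi}[\,j\in S_i\text{ and }S_i\text{ is large}\,],\qquad\tau_j:=\sum_iy_{ij}.$$
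Since bundles are disjoint, $\tau_j$ is the probability that item $j$ lies in a large bundle.

For an assignment $\mathbf S$, let $A_i:=\emptyset$ if $S_i$ is large, and $A_i:=S_i$ otherwise. Let
$$z_j:=\begin{cases}1&\text{if }\tau_j\le\varepsilon,\\ \mathbb 1[\,j\text{ lies in a large bundle of }\mathbf S\,]/\tau_j&\text{if }\tau_j>\varepsilon.\end{cases}$$
Note that $0\le z_j\le1/\varepsilon$ and $\mathbb E_{\mathbf S\sim\pi}[z_j]=1$. The independent lottery $\sigma_{\mathbf S}$ gives item $j$ to agent $i$ with probability
$$x_{ij}:=\frac{\mathbb 1[j\in A_i]+z_jy_{ij}}{1+\varepsilon}.$$
This is well defined. Summed over $i$, the numerators are at most $1+\varepsilon$ if $\tau_j\le\varepsilon$, and at most $1$ otherwise.

**Lemma 5.2.** *For each agent $i$ with $f_i(\pi)=1$, there is a function $Y_i(\mathbf S)\in[0,2\varepsilon^{-2}]$ such that*
$$\mathbb E_{\mathbf S\sim\pi}[Y_i(\mathbf S)]\ge1\qquad\text{and}\qquad f_i(\sigma_{\mathbf S})\ge\frac{1-\varepsilon}{1+\varepsilon}\,Y_i(\mathbf S).$$

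*Proof.* Let $B$ range over the large bundles of agent $i$, and let $\pi_B$ be the probability that $\pi$ gives her exactly $B$. Markov's inequality yields $\sum_B\pi_B\le\varepsilon^2$. Given $\mathbf S$, form $B'\subseteq B$ by keeping each $j\in B$ with probability $\varepsilon z_j$, independently over all pairs $(B,j)$. Define
$$Y_i(\mathbf S):=f_i(A_i)+\frac1\varepsilon\sum_B\pi_B\,\mathbb E[f_i(B')\mid\mathbf S].$$
The first term is at most $\varepsilon^{-2}$ and the second is at most $\varepsilon^{-1}$.

When $\mathbf S\sim\pi$ is also random, each item of $B$ belongs to $B'$ with probability exactly $\varepsilon$. Claim 2.1 then gives $\mathbb E[f_i(B')]\ge\varepsilon f_i(B)$. Consequently,
$$\mathbb E[Y_i]\ge\mathbb E[f_i(A_i)]+\sum_B\pi_Bf_i(B)\ge1.$$

Now fix $\mathbf S$. Conditionally on the sets $B'$, apply part 1 of Lemma 2.2 to these sets with weights $w_B:=\pi_B/(\varepsilon(1+\varepsilon))$, followed by $A_i$ with weight $1/(1+\varepsilon)$. Since $\sum_Bw_B\le\varepsilon$, every product in that lemma is at least $1-\varepsilon$. The resulting set $Z$ therefore satisfies
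$$\mathbb E[f_i(Z)\mid\mathbf S]\ge\frac{1-\varepsilon}{1+\varepsilon}\,Y_i(\mathbf S).$$

Given only $\mathbf S$, the items belong to $Z$ independently. By a union bound, item $j$ does so with probability at most $x_{ij}$. Under $\sigma_{\mathbf S}$, agent $i$ receives the items independently with probabilities exactly $x_{ij}$. Monotonicity gives $f_i(\sigma_{\mathbf S})\ge\mathbb E[f_i(Z)\mid\mathbf S]$. □

*Proof of Theorem 5.1.* Draw $b$ assignments independently from $\pi$, and let $\sigma$ be the uniform mixture of the corresponding lotteries $\sigma_{\mathbf S}$. Say that an agent $i$ with $f_i(\pi)=1$ *fails* if the average of $Y_i$ over the samples is below $1-\varepsilon$.

The variables $\varepsilon^2Y_i/2$ lie in $[0,1]$ and have mean at least $\varepsilon^2/2$. By the multiplicative Chernoff bound, agent $i$ fails with probability at most $e^{-\varepsilon^4b/4}$. If she does not fail, Lemma 5.2 gives
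$$f_i(\sigma)\ge\frac{(1-\varepsilon)^2}{1+\varepsilon}\ge1-3\varepsilon.$$
Part 1 follows from a union bound with $b=\lceil4\varepsilon^{-4}\ln(2n)\rceil$.

For part 2, we may assume that $f_i(\pi)=1$ for all $i$. With $b=\lceil8\varepsilon^{-4}\ln(1/\varepsilon)\rceil$, there is a choice of samples for which at most $\varepsilon^2n$ agents fail. Use the lottery $(1-\varepsilon)\sigma+\varepsilon\pi^\perp$. By (1), the failing agents receive at least $\varepsilon/2$, and all others receive at least $1-4\varepsilon$. The geometric mean is thus at least
$$(1-4\varepsilon)(\varepsilon/2)^{\varepsilon^2}\ge(1-4\varepsilon)\big(1-\varepsilon^2\ln(2/\varepsilon)\big)\ge1-5\varepsilon.\qquad\square$$

**Dependence on the Error.** For general $g$, the rank must still grow as the error shrinks.

**Proposition 5.3.** *For every $s\ge1$, there is an instance of Setting 3 with $2s+1$ agents and $g=\min$ such that $\mathrm{opt}_s\le\big(1-\frac1{10s+8}\big)\cdot\mathrm{opt}$.*

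*Proof.* There are $R:=2s$ items. Agent $0$ has value $1$ for every non-empty bundle. Agent $r\in[R]$ has value $R/(R-1)$ if she receives item $r$, and $0$ otherwise. Give a uniformly random item to agent $0$, and every other item $r$ to agent $r$. This shows that $\mathrm{opt}\ge1$.

Suppose that a lottery of rank at most $s$ gives every agent at least $1-\gamma$, and let $X$ be the bundle of agent $0$. Then $\Pr[X=\emptyset]\le\gamma$, and $\Pr[r\in X]\le1/R+\gamma$ for all $r$. Hence $\mathbb E|X|\le1+R\gamma$. This implies $\Pr[|X|\ge2]\le(R+1)\gamma$, and so $\Pr[|X|\ne1]\le(R+2)\gamma$.

Within one component, let $\beta:=\Pr[|X|\ne1]$ and $q_r:=\Pr[X=\{r\}]$. Independence gives $q_rq_{r'}=\Pr[X=\emptyset]\Pr[X=\{r,r'\}]$ for $r\ne r'$. Therefore
$$\max_rq_r\ge\sum_rq_r^2=(1-\beta)^2-2\Pr[X=\emptyset]\Pr[|X|=2]\ge1-2\beta.$$
Let $H$ contain one maximizing index from each component. Averaging over the components gives
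$$1-2(R+2)\gamma\le\sum_{r\in H}\Pr[r\in X]\le\frac12+s\gamma.$$
Thus $\gamma\ge1/(10s+8)$. □

## 6 Conclusion

Under a cardinality constraint and for general aggregation functions, the factor $1-1/e$ of the probabilistic greedy algorithm is the best worst-case ratio of any algorithm with the same kind of output, whatever its running time. Improving this ratio by a constant requires rank $\Omega(\log n)$, and exceeding $e/(e+1)$ by a constant requires rank $\Omega(n)$. For Nash social welfare, the limit of independent sampling is $\nu\approx0.677$. For item assignment, logarithmic rank is already almost lossless.

We have not determined $\rho(n,s)$ in the window $s=\Theta(\log n)$, nor the limit of $\rho_p(n,1)$ for real $p<1$ other than $0$. We also do not know whether the factor $\log n$ in Theorem 5.1 is necessary. A rank depending only on $\varepsilon$ might suffice for all agents in every assignment problem.
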